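# Re-estimating the working correlation in EEBoost: A characterization of the consistent methods

Claude

*Autonomous unpublished manuscript*

## Abstract

For low-dimensional inference with generalized estimating equations, it matters little how a correctly specified working correlation is estimated. We show that for boosting the choice is decisive. If EEBoost re-estimates the correlation by Gaussian pseudo-likelihood, it is consistent in high-dimensional linear models. For every smooth, Fisher-consistent estimator that differs from the Gaussian one near the working family, there is a correctly specified model in which EEBoost never selects a relevant variable.

## Extended abstract

Updating the working correlation changes the loss being boosted at every iteration. We prove that, near the working family, these losses fit together into a single objective only for the Gaussian estimator. For any other estimator we construct covariates on which EEBoost traces the cobweb diagram of a quadratic map with an attracting two-cycle. The path then circulates forever among four irrelevant variables. The dimension is fixed, the data are Gaussian, and the population estimating equation has the truth as its only root. The failure occurs for all large samples and all small step lengths. It affects the usual moment estimators of AR(1), banded and Toeplitz correlations, and of exchangeable correlation with unequal cluster sizes.

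**Keywords:** Boosting, generalized estimating equations, working correlation, Gaussian pseudo-likelihood, consistency, integrability

## 1 Introduction

Longitudinal studies often record many candidate predictors alongside correlated outcomes. The EEBoost algorithm of Wolfson (2010) selects among them by repeatedly making a small change to the coefficient whose estimating equation is furthest from zero. The correlation is rarely known, so Wolfson considers a version, EE(Est), which estimates it afresh from the current residuals at each iteration.

This paper asks: which estimators of the correlation can be used in this way? Classical theory suggests that any reasonable one will do. Under a correct working structure, all $\sqrt n$-consistent estimators give the same limiting distribution for the regression coefficients (Liang and Zeger, 1986). We find instead that essentially one estimator works for all designs.

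Section 2 describes the algorithm and the class of estimators. Section 3 states the characterization, and Section 4 applies it to standard correlation structures. We close with a discussion of its scope.

### 1.1 Setup and notation

We observe independent, identically distributed clusters $(Y_i,Z_i)$, $i=1,\dots,n$, with $Y_i\in\mathbb R^m$, $Z_i\in\mathbb R^{m\times p}$ and
$$Y_i=Z_i\beta^*+e_i,\qquad \mathbb E(e_i\mid Z_i)=0,\qquad \mathbb E(e_ie_i')=\Sigma\in\mathcal P .$$
Here $\mathcal P$ is the cone of positive definite $m\times m$ matrices. The excess prediction risk and the residual second-moment matrix are
$$R(\beta)=\mathbb E\|Z_i(\beta-\beta^*)\|^2,\qquad S_n(\beta)=\frac1n\sum_{i=1}^n(Z_i\beta-Y_i)(Z_i\beta-Y_i)'.$$

A model is *standard* if $p$ is fixed, $Z_i$ and $e_i$ are independent centered Gaussian arrays, and $m^{-1}\mathbb E(Z_i'Z_i)$ is nonsingular with unit diagonal.

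The working family $\mathcal V=\{\phi\,\Gamma(\alpha):\phi>0\}$ consists of the multiples of the working correlation matrices $\Gamma(\alpha)$. We require only that $\mathcal V$ be a smooth, relatively closed submanifold of $\mathcal P$ that is invariant under positive scaling and has dimension at least two.

### 1.2 Previous work

Wolfson (2010) relates EEBoost locally to an $L_1$-penalized path, under monotonicity and uniqueness conditions. Zhao and Li (2011) prove a sure screening property for the statistic used in its first iteration. Vaughan et al. (2017) extend stagewise estimating equations to grouped variables.

Consistency is known for boosting a fixed convex loss (Zhang and Yu, 2005; Bühlmann, 2006), including multivariate regression with a fixed weight matrix (Lutz and Bühlmann, 2006). Our Theorem 1 adapts their style of argument to a nonconvex profile loss. Vogt (2018) shows that least squares boosting can miss a sparse vector that the lasso recovers, but that phenomenon needs a singular design. Hough (2026) proves convergence of the related Frank–Wolfe method for monotone fields that need not be gradients. Re-estimation can destroy monotonicity.

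Crowder (1995) showed that moment estimators can break down when the working structure is wrong, and Gaussian estimation has been studied as an alternative (Crowder, 2001; Wang and Carey, 2003). That likelihood updates of a covariance preserve descent goes back at least to Oberhofer and Kmenta (1974). Our main result, Theorem 2, is a converse, and it holds when the working structure is right.

Its proof draws on several older ideas. Li and McCullagh (1994) study potentials for estimating functions, and our Lemma 1 is in the spirit of the characterizations of consistent pseudo-likelihoods by Gouriéroux et al. (1984). A nonintegrable field admits closed descending curves (Hurwicz and Richter, 1979), and greedy dynamics can have attracting cycles (Shapley, 1964). What must be shown here is that every nonintegrable estimator forces the algorithm onto such a cycle in some regression model, stably enough to survive sampling error.

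## 2 EEBoost with an estimated working correlation

A *rule* is a map $V:\mathcal U\to\mathcal V$, where $\mathcal U$ is open and $\mathcal V\subset\mathcal U\subset\mathcal P$. It converts residual moments into a working covariance. Write $W(S)=V(S)^{-1}$ and
$$g_n(\beta)=\frac1n\sum_{i=1}^n Z_i'\,W\{S_n(\beta)\}\,(Z_i\beta-Y_i).$$

**Algorithm 1 (EE(Est))**

1. Start from $\beta^{(0)}=0$.
2. For $t=0,1,\dots$, as long as $S_n(\beta^{(t)})\in\mathcal U$:
   - (a) choose any $j$ maximizing $|g_{n,j}(\beta^{(t)})|$;
   - (b) obtain $\beta^{(t+1)}$ by subtracting $\epsilon\,\mathrm{sign}\{g_{n,j}(\beta^{(t)})\}$ from coordinate $j$.

Multiplying $V(S)$ by a positive scalar does not affect the path. We therefore normalize every rule so that
$$\operatorname{tr}\{W(S)S\}=m. \tag{1}$$

Call a rule *safe* if $\inf_tR(\beta^{(t)})\to0$ in probability in every standard model, whenever $\epsilon=\epsilon_n\to0$. This is a weak requirement, since it allows an ideal choice of stopping point.

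### 2.1 Rules for estimating the correlation

We consider rules satisfying two conditions.

**[Condition 1]** $V(S)=S$ for all $S\in\mathcal V$ (Fisher consistency).

**[Condition 2]** $V$ is twice continuously differentiable on a neighborhood of $\mathcal V$.

The *Gaussian rule* $V_G$ assigns to each $S\in\mathcal P$ a minimizer in
$$\Phi(S)=\min_{V\in\mathcal V}\{\log\det V+\operatorname{tr}(V^{-1}S)\}.$$
The minimum exists because the objective has compact sublevel sets. The Gaussian rule satisfies (1) and Condition 1. Near $\mathcal V$ it is unique and smooth, as shown in the proof of Lemma 1. The usual moment estimators also satisfy both conditions.

## 3 Properties of EE(Est)

We state the results here and prove them in the Supplementary Materials.

### 3.1 The Gaussian rule

**Theorem 1** *Suppose that the entries of $Z_i$ and $e_i$ have sub-Gaussian norms at most $K_0$, that $R(0)\le K_0$, and that $\|\beta^*\|_1\le b$ with $b\ge1$. Put*
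$$r_n=\sqrt{\log(np)/n},\qquad \Lambda=b+T\epsilon .$$
*There are constants $c,C>0$, depending only on $(m,\Sigma,\mathcal V,K_0)$, for which the following holds with probability at least $1-C/n$. Whenever $\Lambda^2r_n+\epsilon\Lambda\le c$, Algorithm 1 with the Gaussian rule is defined up to iteration $T$, and*
$$R(\beta^{(T)})\le C\{(b/\Lambda)^c+\Lambda^2r_n+\epsilon\Lambda\}.$$

If $b^2r_n\to0$ and $\epsilon b\to0$, we obtain consistency by letting $\Lambda/b$ grow slowly. Thus the Gaussian rule is safe, and for bounded $b$ it tolerates $\log p=o(n)$. No eigenvalue condition on the design is needed, and $\Sigma$ need not belong to $\mathcal V$. The proof also applies when $\mathcal V$ is a single ray, so it covers any fixed working correlation.

### 3.2 All other rules

**Theorem 2** *Let $V$ satisfy Conditions 1 and 2. Suppose that $S_*\in\mathcal V$ has no neighborhood on which $V=V_G$. Fix $\tau\in(0,1/2)$ and $\gamma\in(0,1)$. Then there are a standard model with $\Sigma=\tau S_*$ and $\beta^*\ne0$, and constants $\epsilon_0,\lambda>0$, with the following property. Almost surely, for all large $n$, and simultaneously for all $\epsilon\le\epsilon_0$, Algorithm 1 runs forever and satisfies at every iteration:*

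- *(a) $\beta^{(t)}_j=0$ for every $j$ with $\beta_j^*\ne0$;*
- *(b) $R(\beta^{(t)})\ge(1-\gamma)R(0)$;*
- *(c) $\|g_n(\beta^{(t)})\|_\infty\ge\lambda$.*

*The relevant covariates can be taken mutually independent with equal coefficients, and only four irrelevant covariates are needed.*

Both the mean model and the working structure are correct in this example. The estimating equation is also sound. Its population version is
$$g(\beta)=\mathbb E[Z_i'W\{S(\beta)\}Z_i]\,(\beta-\beta^*),\qquad S(\beta)=\mathbb E S_n(\beta),$$
and the matrix in this formula is positive definite wherever it is defined. Hence $\beta^*$ is the only root. The failure comes from combining greedy updates with re-estimation, since freezing the working correlation at any value restores consistency.

Nor is the example an isolated coincidence. The proof uses only strict inequalities on a compact set, for functions that are continuous in the second moments of the data. The trap therefore survives small changes to those moments, non-Gaussian distributions with the same moments, and empirical standardization of the covariates.

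Together, the two theorems give the characterization.

**Corollary 1** *Under Conditions 1 and 2, the following are equivalent:*

- *(i) $V$ agrees with a safe rule on a neighborhood of $\mathcal V$;*
- *(ii) $V=V_G$ on a neighborhood of $\mathcal V$.*

*If $V$ is real-analytic on all of $\mathcal P$, both are equivalent to $V$ itself being safe.*

In particular, a non-Gaussian rule cannot be repaired by changing how it treats residual covariances far from the working family.

## 4 Example Applications

### 4.1 Exchangeable correlation with equal cluster sizes

Let $\Pi_1=\mathbf 1\mathbf 1'/m$. The exchangeable family consists of the positive combinations of $\Pi_1$ and $I-\Pi_1$. Direct minimization gives
$$V_G(S)=\operatorname{tr}(\Pi_1S)\,\Pi_1+\frac{\operatorname{tr}\{(I-\Pi_1)S\}}{m-1}\,(I-\Pi_1).$$
This matrix averages the diagonal and the off-diagonal entries of $S$ separately. It is therefore the ordinary moment estimator, without degrees-of-freedom corrections, and that estimator is safe. In this case EE(Est) is boosting the loss
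$$\log\operatorname{tr}\{\Pi_1S_n(\beta)\}+(m-1)\log\operatorname{tr}\{(I-\Pi_1)S_n(\beta)\}.$$

Wolfson (2010) simulates this structure and reports occasional oscillation, which Theorem 2 does not explain. That experiment has $n(m-1)=90<p=100$. The within-cluster contrasts can then be interpolated, so the loss above is unbounded below. This is a separate possible source of instability.

### 4.2 Serial correlation and unequal cluster sizes

Call a rule *pooled* if, up to a scalar factor, $V(S)$ depends on the diagonal of $S$ only through its trace. Moment estimators that divide average cross-products by a common variance estimate are pooled.

**Proposition 1** *If a pooled rule equals $V_G$ near $S_*\in\mathcal V$, then for all $k,l$ the function*
$$\Gamma\mapsto(\det\Gamma)^{1/m}\{(\Gamma^{-1})_{kk}-(\Gamma^{-1})_{ll}\}$$
*is constant on $\mathcal V$ near $S_*$.*

In each family below, this function is analytic on a connected parameter set and vanishes at $\Gamma=I$. If even one $\Gamma^{-1}$ has unequal diagonal entries, Theorem 2 therefore applies at *every* $S_*$, whatever the true correlation.

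1. *AR(1) and Toeplitz, $m\ge3$.* The inverse AR(1) matrix has diagonal proportional to $(1,1+\rho^2,\dots,1+\rho^2,1)$. The Toeplitz family contains the AR(1) family.

2. *Stationary banded, $m\ge3$.* Take $\Gamma=I+\rho N$, where $N$ indicates adjacent times. Then $(\Gamma^{-1})_{kk}=1+\rho^2(N^2)_{kk}+O(\rho^3)$, with $(N^2)_{11}=1$ and $(N^2)_{22}=2$.

3. *Exchangeable, with cluster sizes $m_1\ne m_2$.* Stack one cluster of each size and use a block diagonal $\Gamma$. The same expansion holds with $(N^2)_{kk}=m_a-1$ in block $a$. The functions $g$ and $R$ involve only within-cluster moments, so the conclusion persists when the two clusters are sampled independently.

The pooled moment estimators are thus unsafe in all three cases. Degrees-of-freedom corrections vanish as $n\to\infty$ with $p$ fixed, so they do not change this.

## 5 Discussion

Along a boosting path, the residuals contain the signal that has not yet been fitted. Their covariance generally lies outside the working family even when the error covariance lies inside it. EE(Est) therefore depends on the behavior of the correlation estimator in a region that classical asymptotics does not visit. The practical advice is to hold the working correlation fixed or to update it by Gaussian pseudo-likelihood.

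Theorem 2 is a worst-case, large-sample statement. Its cycle is small, the required sample size may be very large, and it does not say how often failure occurs in applications. We have not optimized the rate in Theorem 1. Both results concern linear mean models. With a nonlinear link, a loss may fail to exist even for a fixed working correlation, and the safe procedures remain to be characterized.

## References

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Annals of Statistics* **34**, 559–583.

Crowder, M. (1995). On the use of a working correlation matrix in using generalised linear models for repeated measures. *Biometrika* **82**, 407–410.

Crowder, M. (2001). On repeated measures analysis with misspecified covariance structure. *Journal of the Royal Statistical Society B* **63**, 55–62.

Gouriéroux, C., Monfort, A., and Trognon, A. (1984). Pseudo maximum likelihood methods: Theory. *Econometrica* **52**, 681–700.

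Hough, M. (2026). Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.

Hurwicz, L. and Richter, M. K. (1979). Ville axioms and consumer theory. *Econometrica* **47**, 603–619.

Li, B. and McCullagh, P. (1994). Potential functions and conservative estimating functions. *Annals of Statistics* **22**, 340–356.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

Lutz, R. W. and Bühlmann, P. (2006). Boosting for high-multivariate responses in high-dimensional linear regression. *Statistica Sinica* **16**, 471–494.

Oberhofer, W. and Kmenta, J. (1974). A general procedure for obtaining maximum likelihood estimates in generalized regression models. *Econometrica* **42**, 579–590.

Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press.

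Vaughan, G., Aseltine, R., Chen, K., and Yan, J. (2017). Stagewise generalized estimating equations with grouped variables. *Biometrics* **73**, 1332–1342.

Vogt, M. (2018). On the differences between L2-boosting and the lasso. arXiv:1812.05421.

Wang, Y.-G. and Carey, V. (2003). Working correlation structure misspecification, estimation and covariate design: Implications for generalised estimating equations performance. *Biometrika* **90**, 29–41.

Wolfson, J. (2010). EEBoost: A general method for prediction and variable selection based on estimating equations. Manuscript, University of Minnesota.

Zhang, T. and Yu, B. (2005). Boosting with early stopping: Convergence and consistency. *Annals of Statistics* **33**, 1538–1579.

Zhao, S. D. and Li, Y. (2011). Sure screening for estimating equations in ultra-high dimensions. arXiv:1110.6817.

## Supplementary Materials

### S.1 Proof of Theorem 1

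Constants depend only on $(m,\Sigma,\mathcal V,K_0)$, and we may assume $r_n\le1$. Products of sub-Gaussian variables are sub-exponential. By Bernstein's inequality and a union bound, with probability at least $1-C/n$ every sample second moment of the entries of $(Z_i,e_i)$ is within $Cr_n$ of its mean. We work on this event.

Put $\zeta=\Lambda^2r_n+\epsilon\Lambda$, $\Lambda_t=b+t\epsilon$ and $\Delta_t=\beta^{(t)}-\beta^*$, so that $\|\Delta_t\|_1\le\Lambda_t$. Let $Q_t$ be $\mathbb E(Z_i\Delta\Delta'Z_i')$ evaluated at $\Delta=\Delta_t$. Its trace is $R_t=R(\beta^{(t)})$. For $t\le T$,
$$S^{(t)}:=S_n(\beta^{(t)})=\Sigma+Q_t+O(\zeta),\qquad \frac1n\sum_i(Z_i\beta^{(t)}-Y_i)(Z_i\Delta_t)'=Q_t+O(\zeta). \tag{2}$$
For small $c$ this gives $S^{(t)}\succeq\Sigma/2$, so the algorithm is defined.

Since $\Phi$ is a minimum of affine functions,
$$\Phi(\tilde S)\le\Phi(S)+\operatorname{tr}\{W(S)(\tilde S-S)\}. \tag{3}$$
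Let $a_t=\Phi(S^{(t)})-\Phi(\Sigma)$. By (2) and (3), $a_0\le\bar a$ for a positive constant $\bar a$.

Suppose that $a_t\le\bar a+1$. Then $V=V_G(S^{(t)})$ satisfies
$$\log\det V+\tfrac12\operatorname{tr}(V^{-1}\Sigma)\le\Phi(\Sigma)+\bar a+1,$$
which confines its eigenvalues to a fixed compact subset of $(0,\infty)$. Applying (3) in both directions between $S^{(t)}$ and $\Sigma$ gives
$$c_1R_t-C\zeta\le a_t\le C(R_t+\zeta). \tag{4}$$
Applying it between $S^{(t)}$ and $S^{(t+1)}$, for $t<T$, gives
$$a_{t+1}\le a_t-2\epsilon\|g_n(\beta^{(t)})\|_\infty+C\epsilon^2. \tag{5}$$
The second part of (2) gives
$$\Lambda_t\|g_n(\beta^{(t)})\|_\infty\ge\Delta_t'g_n(\beta^{(t)})\ge c_1R_t-C\zeta .$$

Since $\epsilon^2\le\epsilon\zeta/\Lambda_t$, these inequalities yield constants $c_2\in(0,1]$ and $C_2$ with
$$a_{t+1}-C_2\zeta\le(1-c_2\epsilon/\Lambda_t)(a_t-C_2\zeta).$$
Take $c\le\min(c_2,1/C_2)$. The factor on the right lies in $[0,1]$, and induction shows that $a_t\le\bar a+C_2\zeta\le\bar a+1$ for all $t\le T$. Finally, $\sum_{t<T}\epsilon/\Lambda_t\ge\log(\Lambda/b)$, so
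$$a_T\le\bar a\,(b/\Lambda)^{c_2}+C_2\zeta .$$
The result follows from (4). ∎

### S.2 Three lemmas

Let $\dot W[B]$ be the derivative of $W$ at $S$ in the symmetric direction $B$, and put
$$H_S=\{B=B':\operatorname{tr}(W(S)B)=0\}.$$
Call the rule *integrable at $S$* if
$$\operatorname{tr}(\dot W[\tilde B]B)=\operatorname{tr}(\dot W[B]\tilde B)\qquad\text{for all }B,\tilde B\in H_S. \tag{6}$$
This is the Frobenius condition for $W$ to be locally proportional to a gradient.

**Lemma 1** *If a rule satisfying Conditions 1 and 2 is integrable throughout a neighborhood of $S_*\in\mathcal V$, then $V=V_G$ near $S_*$.*

*Proof.* Let $\mathcal W=\{V^{-1}:V\in\mathcal V\}$, with tangent spaces $T_W$. The stationarity condition for $-\log\det W+\operatorname{tr}(WS)$ on $\mathcal W$ is
$$\operatorname{tr}\{E(S-W^{-1})\}=0\qquad\text{for all }E\in T_W. \tag{7}$$
At $S=S_*$, this objective has the unique minimizer $S_*^{-1}$, with positive definite Hessian. Its sublevel sets are compact, locally uniformly in $S$, so minimizers tend to $S_*^{-1}$ as $S\to S_*$. By the implicit function theorem, for $S$ near $S_*$ equation (7) has exactly one solution near $S_*^{-1}$. That solution is smooth in $S$ and equals $V_G(S)^{-1}$. It therefore suffices to verify (7) for $W=W(S)$.

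By Condition 1, the derivative $\Pi$ of $V$ at $S_*$ is a projection onto the tangent space of $\mathcal V$. Hence
$$S\mapsto\big(V(S),\,(\mathrm{Id}-\Pi)(S-V(S))\big)\in\mathcal V\times\ker\Pi$$
is a local diffeomorphism at $S_*$. It follows that $W$ is a submersion onto $\mathcal W$ near $S_*$. Moreover, shrinking the second coordinate to zero joins each nearby $S$ to $V(S)$ by a $C^1$ curve on which $W$ is constant.

Let $B$ be the velocity of this curve at a point $\bar S$, and take derivatives at $\bar S$. Differentiating (1) gives
$$\operatorname{tr}(\dot W[\tilde B]\bar S)=-\operatorname{tr}(W\tilde B)\qquad\text{for all symmetric }\tilde B. \tag{8}$$
Since $\dot W[B]=0$, we obtain $\operatorname{tr}(WB)=0$.

Because $\mathcal W$ is a cone, any $E\in T_W$ is a multiple of $W$ plus some $E_0\in T_W$ with $\operatorname{tr}(E_0\bar S)=0$. By the submersion property, $E_0=\dot W[\tilde B]$ for some $\tilde B$, and (8) shows that $\tilde B\in H_{\bar S}$. Now (6) gives
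$$\operatorname{tr}(E_0B)=\operatorname{tr}(\dot W[B]\tilde B)=0 .$$
Thus $\operatorname{tr}(EB)=0$ all along the curve. Integrating gives (7). ∎

For $m\times2m$ matrices, write $\langle D,E\rangle=\operatorname{tr}(D'E)$, with norm $\|\cdot\|$. With $\Sigma=\tau S_*$, define
$$F(X)=W(\Sigma+XX')X .$$

**Lemma 2** *Under the hypotheses of Theorem 2, there are linearly independent matrices $X_0,K,L$ such that $W$ is $C^2$ near $\Sigma+X_0X_0'$ and, as $(u,v)\to0$,*
$$\begin{aligned}\langle K,F(X_0+uK+vL)\rangle&=v+O(u^2+v^2),\\ \langle L,F(X_0+uK+vL)\rangle&=-u^2+o(u^2)+O(|uv|+v^2).\end{aligned}\tag{9}$$

*Proof.* For $S_0$ near $S_*$, put $Q=S_0-\Sigma\succ0$ and $X_0=(Q^{1/2},0)$. Evaluate $W$ and $\dot W$ at $S_0$, and write $B_D=DX_0'+X_0D'$. Then
$$\langle D,F(X_0)\rangle=\tfrac12\operatorname{tr}(WB_D),$$
$$J(D,E):=\frac{d}{du}\langle D,F(X_0+uE)\rangle\Big|_{u=0}=\operatorname{tr}(D'WE)+\tfrac12\operatorname{tr}(\dot W[B_E]B_D).$$
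For symmetric $B$, the matrix $D(B)=(\tfrac12BQ^{-1/2},0)$ has $B_{D(B)}=B$, and
$$J(D(B),D(B))=\tfrac14\operatorname{tr}(WBQ^{-1}B)+\tfrac12\operatorname{tr}(\dot W[B]B). \tag{10}$$

*Step 1: a negative direction.* First take $S_0=S_*$. Since $\dim\mathcal V\ge2$, some nonzero $B\in H_{S_*}$ is tangent to $\mathcal V$. Condition 1 gives $\dot W[B]=-S_*^{-1}BS_*^{-1}$, so (10) equals
$$\Big\{\frac1{4(1-\tau)}-\frac12\Big\}\operatorname{tr}\{(S_*^{-1}B)^2\}<0 .$$
By continuity, for every $S_0$ near $S_*$, (10) is negative on a nonempty open subset of $H_{S_0}$.

By Lemma 1, we can choose such an $S_0$ at which (6) fails. The difference of the two sides of (6) is then a nonzero bilinear form on $H_{S_0}$, and its kernel is a proper subspace. We can therefore fix $B,\tilde B\in H_{S_0}$ that violate (6) and make (10) negative at $B$.

*Step 2: the first-order terms.* Let $N=(0,\nu I)$ and $K=D(B)+N$. Choose $\nu>0$ so that
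$$J(K,K)=J(D(B),D(B))+\nu^2\operatorname{tr}W=0 .$$
Since $J(N,K)=\nu^2\operatorname{tr}W>0$, there is a scalar $a$ for which $E=D(\tilde B)+aN$ has $J(E,K)=0$. Then
$$\omega:=J(K,E)=J(K,E)-J(E,K)=\tfrac12\{\operatorname{tr}(\dot W[\tilde B]B)-\operatorname{tr}(\dot W[B]\tilde B)\}\ne0 .$$

*Step 3: the second-order term.* Let $q(D)$ be the coefficient of $u^2$ in the Taylor expansion of $\langle D,F(X_0+uK)\rangle$. It is linear in $D$. For $U=(0,G)$,
$$\langle U,F(X_0+uK)\rangle=u\nu\operatorname{tr}\{G'\,W(S_0+uB+u^2KK')\},$$
so $q(U)=\nu\operatorname{tr}(G'\dot W[B])$.

Negativity of (10) forces $\operatorname{tr}(\dot W[B]B)<0$, whereas $\operatorname{tr}(WB)=0$. Hence $\dot W[B]$ is not a multiple of $W$, and we may choose $G$ with $\operatorname{tr}(G'W)=0$ and $q(U)\ne0$. Now $B_U=0$, and the right-hand blocks of $K$ and $E$ are multiples of $I$. Therefore $J$ vanishes, in either order, on the pairs $(U,K)$ and $(U,E)$. Put
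$$L_\pm=E\pm U-\frac{J(E,E)+J(U,U)}{\omega}\,K .$$
Expanding gives $J(L_\pm,K)=J(L_\pm,L_\pm)=0$ and $J(K,L_\pm)=\omega$. Since $q(L_+)-q(L_-)=2q(U)\ne0$, one of the two, call it $L$, has $q(L)\ne0$.

Replacing $(K,L)$ by $(kK,lL)$ multiplies $\omega$ by $kl$ and $q(L)$ by $k^2l$. We can thus arrange $J(K,L)=1$ and $q(L)=-1$. Both $K$ and $L$ are orthogonal to $F(X_0)$, so Taylor's theorem gives (9).

Finally, $J(K,K)=0$ and $J(K,L)=1$ show that $K$ and $L$ are independent. Since $\langle X_0,F(X_0)\rangle>0$, the matrix $X_0$ is outside their span. ∎

The last lemma concerns perturbed cobweb diagrams. Put
$$f(x)=0.84-x^2,\qquad P=x-y,\qquad M=f(x)-y,\qquad \mathcal K=[0.1,0.9]^2\setminus(0.3,0.7)^2 .$$
The positive fixed point of $f$ lies in $(0.5,0.6)$, so $P$ and $M$ have no common zero in $\mathcal K$.

An *$\eta$-path* is a finite sequence of points $(x,y)$ that starts at $(0.2,0.5)$ and moves by axis-parallel steps of length at most $\eta$. Each step must satisfy the following at its point of departure.

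| Direction | Requirement |
|---|---|
| left | $P\ge-\eta$ and $M\ge-\eta$ |
| right | $P\le\eta$ and $M\le\eta$ |
| up | $P\le\eta$ and $M\ge-\eta$ |
| down | $P\ge-\eta$ and $M\le\eta$ |

**Lemma 3** *For all sufficiently small $\eta>0$, every $\eta$-path stays in $\mathcal K$.*

*Proof.* Suppose the path is at $(x_0,y)$ with $x_0\in[0.15,0.25]$ and $|y-0.5|\le\eta$. Then
$$x_1=f(x_0)\in[0.7775,0.8175],\qquad x_2=f(x_1)\in[0.17,0.24].$$
Consider the polygonal line through
$$(x_0,0.5),\ (x_0,x_1),\ (x_1,x_1),\ (x_1,x_2),\ (x_2,x_2),\ (x_2,0.5).$$
It is at distance at least $0.05$ from the complement of $\mathcal K$. Inside its five sides, the signs of $(P,M)$ are
$$(-,+),\quad(-,-),\quad(+,-),\quad(+,+),\quad(-,+).$$
Outside the $0.04$-neighborhoods of the four corners, $|P|$ and $|M|$ are bounded below on the line, uniformly in $x_0$. So for small $\eta$, the only step permitted near these parts of the line is in its forward direction.

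At each corner, one of $P,M$ vanishes and the other has modulus at least $0.5$. In the corner's neighborhood, only the incoming and outgoing directions are therefore permitted. Both change the vanishing function in the same sense:

1. At the first corner, up and right decrease $M$.
2. At the second, right and down increase $P$.
3. At the third, down and left increase $M$.
4. At the fourth, left and up decrease $P$.

Each change is between $0.2$ and $2$ times the step length. The path thus crosses the band where that function has modulus at most $\eta$ only once, and the steps departing from the band have total length at most $11\eta$. Before the band only the incoming direction is allowed, and after it only the outgoing one. A path that arrives within $O(\eta)$ of one side therefore leaves within $O(\eta)$ of the next.

Hence the path follows the line within $C\eta$, where $C$ does not depend on $x_0$. Unless it ends first, it reaches a point $(\tilde x_0,y)$ with $|y-0.5|\le\eta$ and $|\tilde x_0-x_2|\le C\eta$. If $C\eta<0.01$, then $\tilde x_0\in[0.15,0.25]$ and the argument repeats. ∎

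### S.3 Proof of Theorem 2

Take $X_0,K,L$ from Lemma 2. Fix $\eta$ small enough for Lemma 3 and smaller than $\min_{\mathcal K}\max(|P|,|M|)$.

*Step 1: embedding the cobweb.* Let $A=X_0/\langle X_0,F(X_0)\rangle$. For $\delta\in(0,1)$, define
$$D_1=K+\delta L,\qquad D_2=L+\delta K+1.09\,\delta^4A-D_1,$$
$$X(x,y)=X_0+\delta^2(x+\tfrac12)D_1-\delta^3(y+\tfrac12)D_2,\qquad h_a=\langle D_a,F(X(x,y))\rangle .$$
Uniformly on $\mathcal K$, we have $X(x,y)=X_0+uK+vL+O(\delta^7)$ with
$$u=\delta^2(x+\tfrac12)+O(\delta^3),\qquad v=\delta^3(x-y)+O(\delta^4).$$
By (9), $h_1=\delta^3P+O(\delta^4)$ and
$$h_1+h_2=\delta^4\{-(x+\tfrac12)^2+(x-y)+1.09\}+o(\delta^4)=\delta^4M+o(\delta^4).$$

Write $X^\circ=X(0.2,0.5)$. Fix $\delta$ so small that, on $\mathcal K$,
$$\Big|\frac{h_1-h_2}{2\delta^3}-P\Big|\le\frac\eta2,\qquad\Big|\frac{h_1+h_2}{\delta^4}-M\Big|\le\frac\eta2,\qquad\|X(x,y)\|^2\ge(1-\gamma)\|X^\circ\|^2. \tag{11}$$
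We also take $\delta$ small enough that $\Sigma+XX'$ stays in the open set where $W$ is $C^2$, and that $X^\circ,D_1,D_2$ are linearly independent. The latter is possible because they tend to $X_0,K,L-K$.

By (11) and the choice of $\eta$, there is a $\lambda>0$ with $\max(|h_1|,|h_2|)\ge3\lambda$ on $\mathcal K$.

*Step 2: the model.* Fix $\sigma>\max(\|D_1\|,\|D_2\|)$, and define $\nu_a>0$ by $m\nu_a^2=\sigma^2-\|D_a\|^2$. Choose an integer $s$ such that $\sigma\|F(X(x,y))\|/\sqrt s\le\lambda$ on $\mathcal K$.

Take independent vectors
$$\xi_1,\dots,\xi_s\sim N(0,I_{2m}),\qquad \chi_1,\chi_2\sim N(0,I_m),\qquad e\sim N(0,\Sigma),$$
and put $\xi=s^{-1/2}\sum_j\xi_j$. The $s+4$ covariate columns of a cluster, and their coefficients, are
$$z_j=-\frac{\sigma X^\circ\xi_j}{\|X^\circ\|},\quad\beta_j^*=\frac{\|X^\circ\|}{\sigma\sqrt s}\qquad(j=1,\dots,s),$$
$$z_{a\pm}=D_a\xi\pm\nu_a\chi_a,\quad\beta^*_{a\pm}=0\qquad(a=1,2).$$
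Thus $Y=-X^\circ\xi+e$.

Every column has expected squared norm $\sigma^2$. A common rescaling gives unit variances and only rescales $\beta$, $\epsilon_0$ and $\lambda$, so we omit it.

The design is nonsingular. If a linear combination of the columns vanishes, its $\chi_a$ terms force equal coefficients within each pair $z_{a\pm}$. Its $\xi_j$ terms then force all coefficients to vanish, because $X^\circ,D_1,D_2$ are linearly independent.

*Step 3: the estimating function.* For $\beta$ supported on the four irrelevant covariates, put
$$x=0.2+\frac{\beta_{1+}+\beta_{1-}}{\delta^2},\qquad y=0.5-\frac{\beta_{2+}+\beta_{2-}}{\delta^3},\qquad d_a=\beta_{a+}-\beta_{a-}.$$
With $X=X(x,y)$, the residual is $Z\beta-Y=X\xi+\sum_a\nu_ad_a\chi_a-e$. Consequently
$$S(\beta)=\Sigma+XX'+\sum_a\nu_a^2d_a^2\,I .$$
Writing $W=W\{S(\beta)\}$, we obtain
$$g_{a\pm}=\langle D_a,WX\rangle\pm\nu_a^2d_a\operatorname{tr}W,\qquad g_j=-\frac{\sigma\langle X^\circ,WX\rangle}{\|X^\circ\|\sqrt s}\quad(j\le s).$$

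Let $\mathcal B$ be the compact set of such $\beta$ with $(x,y)\in\mathcal K$ and $|d_1|,|d_2|\le\kappa$. Put $\mu=\min(\lambda/2,\eta\delta^4/4)$. For $\kappa>0$ small enough, the following hold on $\mathcal B$:
$$|g_{a\pm}-h_a|<\mu,\qquad|g_j|<2\lambda\ \ (j\le s),\qquad d_a(g_{a+}-g_{a-})>0\ \text{ if }|d_a|\ge\kappa/2. \tag{12}$$
By the strong law for finitely many second moments, $S_n\to S$ and $g_n\to g$ uniformly on $\mathcal B$, almost surely. The inequalities in (12) are strict and hold on compact sets. Hence, for all large $n$, the function $g_n$ is defined on $\mathcal B$ and also satisfies (12). Fix such an $n$.

*Step 4: the path never leaves $\mathcal B$.* Let $\epsilon\le\epsilon_0:=\min(\kappa/2,\eta\delta^3)$. We show by induction that the iterates lie in $\mathcal B$ and that their coordinates $(x,y)$ form an $\eta$-path. This holds at $\beta^{(0)}=0$.

At a point of $\mathcal B$, some irrelevant covariate has $|g_{n,a\pm}|>3\lambda-\mu>2\lambda$. By (12), the algorithm therefore updates an irrelevant covariate. Suppose it belongs to pair $a$, and let $\varsigma$ be the sign of its component of $g_n$. Maximality and (12) give
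$$\varsigma h_a\ge|h_{3-a}|-2\mu\ge|h_{3-a}|-\eta\delta^4/2 .$$
The cases $(a,\varsigma)=(1,+),(1,-),(2,+),(2,-)$ move $(x,y)$ left, right, up and down, respectively, by at most $\eta$. In each case, the last inequality and (11) give the corresponding requirement in the table. The extended sequence is thus an $\eta$-path, and Lemma 3 places its new point in $\mathcal K$.

The selected component is also the larger in modulus within its pair. The change in $d_a$ therefore has the sign opposite to $g_{n,a+}-g_{n,a-}$, whenever that difference is nonzero. If $|d_a|\ge\kappa/2$, then (12) shows that $|d_a|$ decreases. Otherwise $|d_a|$ stays below $\kappa/2+\epsilon\le\kappa$. This completes the induction.

Claims (a) and (c) hold throughout $\mathcal B$. Claim (b) follows from (11), since $R(\beta)\ge\|X(x,y)\|^2$ on $\mathcal B$ and $R(0)=\|X^\circ\|^2$. ∎

### S.4 Proof of Corollary 1

By Theorem 1, (ii) implies (i). If (ii) fails, some $S_*\in\mathcal V$ has no neighborhood on which $V=V_G$. Every rule that agrees with $V$ near $\mathcal V$ then satisfies the hypotheses of Theorem 2, so (i) fails.

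It remains to show that an analytic rule satisfying (ii) is safe. Put $\Psi=\log\det V+m$. Near $\mathcal V$ we have $\Psi=\Phi$, so (3) gives $\nabla\Psi=W$ there. This identity extends to $\mathcal P$ by analyticity.

Repeat Section S.1 with $\Psi$ in place of $\Phi$. By (1), $\Psi(S)=\log\det V(S)+\operatorname{tr}\{W(S)S\}$. On the set
$$\{S\succeq\Sigma/2:\Psi(S)\le\Psi(\Sigma)+\bar a+1\},$$
the eigenvalues of $V(S)$ are bounded as before, and (1) then bounds $S$. This set is therefore compact. On a compact convex neighborhood of it in $\mathcal P$, the gradient $W$ is Lipschitz and uniformly positive definite. The mean value theorem gives (4). Taylor's theorem gives (5), because $\|S^{(t+1)}-S^{(t)}\|\le C\epsilon$ by the Cauchy–Schwarz inequality. The rest of the proof is unchanged. ∎

### S.5 Proof of Proposition 1

Take $S\in\mathcal V$ near $S_*$, put $W=S^{-1}$, and let $k\ne l$. Let $B$ be diagonal, with entries $1$ and $-1$ in positions $k$ and $l$ and zeros elsewhere. Because the rule is pooled, $V(S+uB)=c_uS$ for small $u$ and some scalar $c_u>0$.

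The cone $\mathcal W$ has the same tangent space at all points of a ray, so (7) gives
$$(1-c_u)\operatorname{tr}(ES)+u\operatorname{tr}(EB)=0\qquad\text{for all }E\in T_W .$$
Taking $E=W$ gives $1-c_u=-u\operatorname{tr}(WB)/m$. Therefore
$$\operatorname{tr}(EB)=\frac1m\operatorname{tr}(WB)\operatorname{tr}(EW^{-1})\qquad\text{for all }E\in T_W .$$
This says that $(\det W)^{-1/m}\operatorname{tr}(WB)$ has zero derivative along $\mathcal W$ near $S_*^{-1}$, which is the assertion. ∎
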